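# Acceleration of a continuous-time strategy-updating rule for strongly monotone games by broadcast timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Xiao, Wei and Fang proposed a Nash equilibrium seeking rule for double-integrator agents that broadcast at discrete instants. We keep this rule and ask how much can be gained by choosing the instants. We count worst-case broadcasts per digit of accuracy, over unconstrained games of any dimension whose pseudo-gradient is Lipschitz and strongly monotone with condition number $\kappa\ge2$. With $N$ agents, every communication scheme needs $\Omega(N\kappa)$ broadcasts. On the unweighted complete graph, synchronous periodic communication needs $\Omega(N\kappa^2)$, whatever the gains and the period. In contrast, on every connected undirected graph, for every damping gain and every sufficiently large consensus gain, a preset asynchronous schedule makes the rule emulate the extragradient method. It needs $O(N^4\kappa)$ broadcasts, and the optimal $O(N\kappa)$ on the unweighted complete graph. This schedule requires knowledge of the graph and exact timing, and it causes large transients. A simple synchronous schedule with suitable gains needs $O(\kappa^{3/2}\ln\kappa)$ broadcasts on each fixed graph.

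## I. Introduction

In a networked game, an agent usually cannot observe all the strategies on which its cost depends. A standard way to reach the Nash equilibrium (NE) is to combine gradient play with a consensus protocol that estimates the missing strategies [2], [3]. This approach has been extended to agents with multi-integrator dynamics [4], [5]. These designs communicate continuously.

Cai, Xiao, Wei and Fang [1] gave a rule for double-integrator agents in which the consensus terms use only the most recently broadcast estimates. They studied a periodic scheme and a dynamic event-triggered scheme. Both require a damping gain $k>2\kappa$, where $\kappa$ is the condition number of the game. As is common in event-triggered coordination [6], sampling is treated as an error to be kept small, so that the behavior under continuous communication is preserved.

The dependence on $\kappa$ is better understood when the algorithm can be designed freely. The accelerated consensus-based method of [7] needs $O(\kappa^2)$ iterations per digit under restricted strong monotonicity. The extragradient method [8], [9] needs $O(\kappa)$ under strong monotonicity, and it can be run on a network by flooding each iterate. This order is optimal for first-order methods [10], and related communication lower bounds appear in [11]. Closest in spirit to the present paper, Shugart and Altschuler [12] accelerate gradient descent-ascent in two-player zero-sum games through its step sizes alone. Their step sizes are time-varying, asymmetric and sometimes negative.

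The rule of [1] offers less freedom. Its two gains are positive constants shared by all agents, and only the broadcast instants remain to be chosen. However, an agent's estimates keep moving between broadcasts, and its gradient is evaluated at these moving estimates. We show that this feature allows the schedule to determine which algorithm the agents execute. The contributions are as follows. Unless stated otherwise, they concern Lipschitz, strongly monotone games on connected undirected graphs.

1) We bound the possible improvement of the schemes in [1]. No triggering rule uses fewer than $\lfloor N/2\rfloor(\kappa-1)$ broadcasts per unit of $\ln(1/\varepsilon)$ in the worst case (Theorem 1). This is an adaptation of the known chain argument. On the unweighted complete graph, the periodic scheme needs $\Omega(N\kappa^2)$ for all gains and periods (Theorem 2).

2) With suitable gains, two sampling periods give $O(\kappa^{3/2}\ln\kappa)$ on each fixed graph (Theorem 3).

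3) The main result is that, for any damping gain and a large consensus gain, a preset schedule can emulate any contracting momentum method (Theorem 4). This removes the damping condition and gives the optimal order in $\kappa$ on every graph. On the unweighted complete graph it also gives the optimal order in $N$ (Corollary 1). It further gives convergence in a nonmonotone game where continuous communication fails for all gains (Example 2).

Linear dependence on $\kappa$ is not new for NE seeking in general. What is new, to our knowledge, is that a fixed sampled-data rule attains it through timing, and that periodic timing cannot.

Section II formulates the problem. Section III proves the lower bounds, and Section IV constructs the schedules. Section V contains examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is a vector of ones, $\mathrm i$ is the imaginary unit, and $\{t\}$ is the fractional part of $t$. The operators $\mathrm{col}$ and $\mathrm{blk}$ form stacked vectors and block diagonal matrices. The positive constants $c$ and $C$ may change from line to line.

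## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ agents. Agent $i$ has a strategy $x_i\in\mathbb R^n$ and a cost $J_i(x_i,x_{-i})$ that is convex and differentiable in $x_i$. Let $F_i=\nabla_{x_i}J_i$ and $F=\mathrm{col}(F_1,\dots,F_N)$. The Nash equilibria are the zeros of $F$.

**Assumption 1.** The communication graph $\mathcal G$, with weights $a_{ij}\ge0$ and Laplacian $L$, is undirected and connected.

This assumption holds throughout. The *unweighted complete graph* has $a_{ij}=1$ for all $i\ne j$.

Let $\mathcal C(w,\theta)$ be the class of games, of all dimensions $n$, in which $F$ is $\theta$-Lipschitz and $w$-strongly monotone. Each has a unique NE $x^*$. We write $\kappa=\theta/w$ and assume $\kappa\ge2$.

**Remark 1.** In [1], $F$ may be set-valued, but it is assumed to be Lipschitz and strongly monotone. It is well known that such a map is single-valued. Indeed, let $d,d'\in F(x)$. Lipschitz continuity gives $d_t\in F(x+t(d-d'))$ with $d_t\to d'$ as $t\downarrow0$. Monotonicity gives $(d_t-d)^T(d-d')\ge0$, so $d=d'$. Thus $\mathcal C(w,\theta)$ contains the games of [1]. We do not impose the extended monotonicity condition [1, Assumption 3]. As written, it fails for any two distinct estimate profiles with the same strategies.

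Agent $i$ stores an estimate $\boldsymbol x^i=\mathrm{col}(x^i_1,\dots,x^i_N)$ with $x^i_i=x_i$. A *broadcast* by agent $i$ sends $\boldsymbol x^i$ to its neighbors, and $\hat{\boldsymbol x}^i$ denotes the last value sent. The rule of [1], with gains $k,\alpha>0$, is
$$
\begin{aligned}
\dot x_i&=v_i,\\
\dot v_i&=-kv_i-F_i(\boldsymbol x^i)-\frac{\alpha}{k}\sum_l a_{il}(\hat x^i_i-\hat x^l_i),\\
\dot x^i_j&=-\alpha\sum_l a_{il}(\hat x^i_j-\hat x^l_j),\qquad j\ne i .
\end{aligned}\tag{1}
$$

A *round* is an instant at which all agents broadcast. A *scheme* consists of the gains and a way of choosing the broadcast instants. We require a round at $t=0$ and finitely many broadcasts in bounded time. A schedule is *cyclic* if it repeats a fixed finite pattern that starts with a round.

Let $y=\mathrm{col}(y_1,\dots,y_N)$, where $y_j=\mathrm{col}(x^i_j:i\ne j)$. Let $M_j$ be $L$ with row and column $j$ deleted. It is positive definite. Put
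$$
M=\mathrm{blk}\{M_1,\dots,M_N\}\otimes I_n,\qquad U=I_N\otimes\mathbf 1_{N-1}\otimes I_n,\qquad b=\frac{N-1}{k},
$$
and $\mathbf F=\mathrm{col}(F_1(\boldsymbol x^1),\dots,F_N(\boldsymbol x^N))$. Since the rows and columns of $L$ sum to zero, (1) reads
$$
\dot x=v,\qquad \dot v=-kv-\mathbf F-k^{-1}U^Tu,\qquad \dot y=u:=-\alpha M(\hat y-U\hat x).\tag{2}
$$
The estimation error is $e=y-Ux$, and the state is $z=\mathrm{col}(x-x^*,v,e)$.

**Definition 1.** Fix a scheme and a class of games. Count the broadcasts made up to the earliest time after which $\|x(t)-x^*\|\le\varepsilon\|z(0)\|$ always holds. The count is infinite if there is no such time. Let $\mathcal N(\varepsilon)$ be its supremum over the games and the initial states. The *broadcast complexity* is
$$
\Gamma=\limsup_{\varepsilon\to0}\frac{\mathcal N(\varepsilon)}{\ln(1/\varepsilon)} .
$$

### B. Preliminaries

If $F$ is $\theta$-Lipschitz, summing $\|F_i(\boldsymbol x^i)-F_i(x)\|^2\le\theta^2\|\boldsymbol x^i-x\|^2$ over $i$ gives
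$$
\|\mathbf F-F(x)\|\le\theta\|e\| .\tag{3}
$$
Since $\dot e=u-Uv$ and $U^TU=(N-1)I$, every schedule satisfies
$$
\frac{d}{dt}\big(v+k^{-1}U^Te\big)=-(k+b)v-\mathbf F .\tag{4}
$$

**Lemma 1.** Consider a class of games with $\theta$-Lipschitz $F$ and a cyclic schedule with $K_0$ broadcasts per cycle. Suppose that each cycle contracts a norm of $z$ by a factor $\rho\in(0,1)$, and that this norm is equivalent to the Euclidean norm uniformly over the class. Then $z\to0$ exponentially, and $\Gamma\le K_0/\ln(1/\rho)$.

*Proof:* By Gronwall's inequality, $\|z\|$ grows within a cycle by at most a factor that is uniform over the class. Hence $\|z(t)\|\le C\rho^l\|z(0)\|$ after $l$ cycles. ∎

Let $\nu\le N(N-1)$ be the number of distinct eigenvalues of $M$. The next lemma perturbs the known finite-time consensus protocol whose steps are reciprocals of eigenvalues [13].

**Lemma 2.** For every real function $f$, the matrix $f(M)$ is a product of $\nu+1$ factors $I-h_lM$ with $h_l>0$. If $\|f(M)\|$ is sufficiently small, then $\nu$ factors with $h_l\le2\|M^{-1}\|$ suffice.

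*Proof:* Let $\lambda_1,\dots,\lambda_\nu$ be the distinct eigenvalues. The map
$$
(h_l)_{l=1}^\nu\mapsto\Big(\prod_l(1-h_l\lambda_j)\Big)_{j=1}^\nu
$$
vanishes at $h_l=1/\lambda_l$. Its Jacobian there is diagonal and nonsingular, so the inverse function theorem proves the second claim. For the first, apply the second to $(I-h_0M)^{-1}f(M)$ with $h_0$ large. ∎

## III. Lower Bounds on the Number of Broadcasts

### A. Arbitrary Communications

The first bound uses the chain construction of first-order complexity theory, as in [10], [11].

**Theorem 1.** On $\mathcal C(w,\theta)$, every scheme for (1) has $\Gamma\ge\lfloor N/2\rfloor(\kappa-1)$. This holds even if the broadcast instants depend on the game and the initial state.

*Proof:* Put $\gamma=(\theta-w)/2$, and define $q\in(0,1)$ by $q^{-1}-q=w/\gamma$. Then $\sinh\ln(1/q)=1/(\kappa-1)$, so $\ln(1/q)\le1/(\kappa-1)$.

Form $\lfloor N/2\rfloor$ pairs of agents. A remaining agent has $F_i=wx_i$. In each pair, label the $2n$ coordinates $x_{(1)},\dots,x_{(2n)}$ so that their owners alternate, and set
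$$
F_{(l)}=wx_{(l)}+\gamma\big(x_{(l+1)}-x_{(l-1)}\big),\qquad x_{(0)}:=1,\quad x_{(2n+1)}:=qx_{(2n)} .
$$
Each agent's own block of the Jacobian is diagonal, so $F$ comes from quadratic costs. It is $w$-strongly monotone and $(w+2\gamma)$-Lipschitz. The NE is $x^*_{(l)}=q^l$.

Start with all variables equal to zero. Let $t_l$ be the first instant at which the owner of coordinate $l$ broadcasts a nonzero value of it. Up to time $t_l$, the other agents' estimates of this coordinate are zero. The copies and velocities of the coordinates $l+1,\dots,2n$ then obey a homogeneous linear system with zero initial data, so they also vanish up to time $t_l$. Therefore $x_{(2n)}(t)\ne0$ implies $t_1<\dots<t_{2n-1}<t$.

We have $\|z(0)\|\le R:=\sqrt{N/(1-q^2)}$. For $\varepsilon=q^{2n}/(2R)$, it follows that $\mathcal N(\varepsilon)\ge\lfloor N/2\rfloor(2n-1)$. Let $n\to\infty$. ∎

### B. Periodic Communications

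In the periodic scheme of [1], there is a round every $\Delta$ seconds and no other broadcast.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. On the unweighted complete graph, for all $k,\alpha,\Delta>0$, the periodic scheme has $\Gamma\ge cN\kappa^2$ on $\mathcal C(w,\theta)$.

*Proof:* By Theorem 1, we may assume that $\kappa$ exceeds a large absolute constant. We may also assume $\Gamma<\infty$.

Take $n=1$ and $F_j=wx_j$ for $j\ge3$. For agents 1 and 2 we use two types of games in $\mathcal C(w,\theta)$:

- (P) $F_1=dx_1+\mu x_2$ and $F_2=dx_2+\mu x_1$, with $d=\theta/2$ and $\mu=w-d$.
- (R) $F_1=dx_1-\omega x_2$ and $F_2=dx_2+\omega x_1$, with $w\le d\le\theta/2$ and $|\omega|\le\theta/2$. Here we put $\mu=\mathrm i\omega$.

On the complete graph, the estimates of a strategy held by the other agents remain equal if they start equal. In (P), take $x=x_1=x_2$. In (R), take $x=x_1+\mathrm ix_2$. Let $y$ be the corresponding estimate.

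Rescale time so that $\Delta=1$. This multiplies $k,b,\alpha$ by $\Delta$ and $d,\mu,w,\theta$ by $\Delta^2$, and leaves $\kappa$ unchanged. From now on, $k,b,\alpha$ are arbitrary positive numbers, and
$$
\ddot x+k\dot x+dx=-\mu y-b\dot y,\qquad \dot y=\alpha\big(x(l)-y(l)\big)\quad\text{on }[l,l+1).\tag{5}
$$

Let $\zeta$ be an eigenvalue of the one-period map of (5), and take a corresponding solution, so that $x(t+1)=\zeta x(t)$. Its component $x$ is not identically zero on $[0,1]$. Otherwise $\mu y+b\dot y=0$ and $\dot y=-\alpha y(0)$ there, which forces $y=0$. Each period costs $N$ broadcasts. Taking real and imaginary parts if necessary, we obtain
$$
|\zeta|\le \mathrm e^{-N/\Gamma}=:1-\delta
$$
in all games (P) and (R). It suffices to prove $\delta\le C/\kappa^2$.

*Step 1: the characteristic polynomial.* Let $s_1,s_2$ be the roots of $s^2+ks+d$, and let $g$ be the impulse response of $1/(s^2+ks+d)$. Put $\psi(\zeta)=(\zeta-\mathrm e^{s_1})(\zeta-\mathrm e^{s_2})$. By variation of constants, every solution of $\ddot x+k\dot x+dx=f$ satisfies
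$$
x(2)-(\mathrm e^{s_1}+\mathrm e^{s_2})x(1)+\mathrm e^{-k}x(0)=\int_0^2Hf\,dt,\tag{6}
$$
where $H(t)=\mathrm e^{-k(1-t)}g(t)$ on $[0,1]$ and $H(t)=g(2-t)$ on $[1,2]$.

Write $\langle f\rangle=\frac{d}{\psi(1)}\int_0^2Hf\,dt$. Applying (6) to $x=\mathrm e^{st}$ gives
$$
(s^2+ks+d)\langle \mathrm e^{st}\rangle=d\,\psi(\mathrm e^s)/\psi(1).\tag{7}
$$
In particular, $\langle1\rangle=1$ and $\langle t\rangle=\psi'(1)/\psi(1)-k/d\ge-k/d$.

Let $Y$ be the piecewise linear function with values $1,\zeta,\zeta^2$ at $0,1,2$. By (5) and (6), the sequence $y(l)$ satisfies the linear recurrence whose polynomial is the monic cubic
$$
\chi(\zeta)=\psi(\zeta)(\zeta-1+\alpha)+\alpha\int_0^2H(\mu Y+b\dot Y)\,dt .\tag{8}
$$
If $g(1)\ne0$, the values $y(0),y(1),y(2)$ determine the initial state. So $\chi$ is the characteristic polynomial of the one-period map in this case, and by continuity in all cases. For $\zeta=\mathrm e^s$ with $\langle Y\rangle\ne0$, (7) yields
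$$
\chi=\frac{\alpha\psi(1)}{d}\langle Y\rangle(\phi+\mu),\qquad
\phi(\zeta)=\frac{(s^2+ks+d)\big(1+\frac{\zeta-1}{\alpha}\big)\langle \mathrm e^{st}\rangle+b\langle\dot Y\rangle}{\langle Y\rangle}.\tag{9}
$$
Here $\phi(1)=d$ and $\phi'(1)=k+b+d/\alpha$.

In game (P), the bound on the three roots gives
$$
\frac3\delta\ge\frac{\chi'(1)}{\chi(1)}=\langle t\rangle+\frac{k+b+d/\alpha}{w}.
$$
Since $d=\theta/2\ge2w$, it follows that
$$
\frac1\delta\ge\frac1{6w}\Big(k+b+\frac{\theta}{2\alpha}\Big).\tag{10}
$$
We now use (R) to bound the right side from below. Let $\epsilon\le1/54$ be a positive absolute constant, to be fixed in Step 3.

*Step 2: the case $w\ge\epsilon(1+k)$.* If $k\ge1$, take $d=w$. Then $\operatorname{Re}s_{1,2}\le-\min\{k/2,d/k\}\le-\epsilon$, so $\psi(1)\ge(1-\mathrm e^{-\epsilon})^2$.

If $k<1$, take the smallest $d\ge w$ of the form $k^2/4+(2l+1)^2\pi^2$ with an integer $l\ge0$. Then $d\le11w/\epsilon$ and $\psi(1)\ge1$.

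In both cases take $\omega=\theta/2$. Then $8\ge|\chi(1)|\ge\alpha\psi(1)\theta/(2d)$, so $\alpha\le C/\kappa$. By (10), $\delta\le C/\kappa^2$.

*Step 3: the case $w<\epsilon(1+k)$.* Choose $d\in\{w,9w\}$ such that $\tau:=d/(2\alpha)\notin(1/3,3)$.

Let $g_0(t)=(1-\mathrm e^{-kt})/k$. This function is increasing and concave, and $1\le(1+k)g_0(1)\le2$. We have the convolution equation $g=g_0-d\,g_0*g$, and $d\,g_0(1)\le18\epsilon\le1/3$. Its Neumann series gives $g\ge g_0/2\ge t/(2+2k)$ on $[0,1]$. Hence $\langle\cdot\rangle$ is an average with respect to a probability density, and
$$
H_1:=\int_1^2H\,dt\ge\frac1{4+4k},\qquad H_0:=\int_0^1H\,dt\ge \mathrm e^{-k}H_1 .
$$

For $\omega=0$,
$$
\chi=\psi(\zeta)(\zeta-1+\alpha)+\alpha b(\zeta-1)(H_0+H_1\zeta).
$$
The roots lie in the unit disk, so the coefficient of $\zeta^2$ is at most $3$ and the constant term is at least $-1$. Thus $\alpha+\alpha bH_1\le6$ and $\alpha bH_0\le\alpha+k$. In particular, $\alpha\le6$. Using the first inequality for $k\ge1$ and the second for $k<1$, we get $b\le48(1+k/\alpha)$.

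Put $\ell=1+k/\alpha+\tau$, $\Sigma=k+b+d/\alpha$ and $\Omega_0=\sqrt{2d/\ell}$. Then
$$
\Sigma\le56\ell,\qquad \Omega_0^2\le\min\{108\epsilon,\ 2d,\ 4\alpha,\ 2d\alpha/k\}.\tag{11}
$$

Let $s=\mathrm i\Omega$ with $0\le\Omega\le\Omega_0$. The constants in $O(\cdot)$ below are absolute and independent of $\epsilon$. We have
$$
Y=\mathrm e^{st}+O(\Omega^2),\qquad \dot Y=s\mathrm e^{st}+s^2\big(\tfrac12-\{t\}\big)+O(\Omega^3).
$$
By (7), for integers $l\ge1$,
$$
\langle \mathrm e^{2\pi\mathrm ilt}\rangle=\frac{d}{d-4\pi^2l^2+2\pi\mathrm ilk}=O(\epsilon/l).
$$
The Fourier series $\frac12-\{t\}=\sum_{l\ge1}\sin(2\pi lt)/(\pi l)$ therefore gives $\langle\frac12-\{t\}\rangle=O(\epsilon)$. For small $\epsilon$, (9) becomes
$$
\begin{aligned}
\phi&=W\big(1+O(\Omega^2)\big)+\mathrm ib\Omega+O(b\Omega^2\sqrt\epsilon),\\
W&=(d-\Omega^2+\mathrm ik\Omega)\Big(1+\frac{\mathrm e^{\mathrm i\Omega}-1}{\alpha}\Big).
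\end{aligned}\tag{12}
$$
By (11), $|W|\le3d+\Sigma\Omega_0$ and $\Sigma^2\Omega_0^2\le112\Sigma d$. Hence $|\phi|^2\le C(d^2+\Sigma d)$ on the whole range of $\Omega$.

At $\Omega=\Omega_0$, (11) and (12) give
$$
\operatorname{Re}\phi=d-\ell\Omega_0^2+\frac{\Omega_0^4}{2\alpha}+O(d\sqrt\epsilon)
=-d\Big(1-\frac{4\tau}{\ell^2}+O(\sqrt\epsilon)\Big).
$$
Since $4\tau/\ell^2\le4\tau/(1+\tau)^2\le3/4$, we can fix $\epsilon$ so that this is negative.

Because $\phi(1)=d>0$, there are $\Omega\in(0,\Omega_0)$ and a real $\omega$ with $\phi(\mathrm e^{\mathrm i\Omega})=-\mathrm i\omega$. For this $\omega$, the polynomial $\chi$ has a root on the unit circle, so $|\omega|>\theta/2$. Thus $\theta^2\le C(w^2+\Sigma w)$, and $\Sigma/w\ge c\kappa^2$ for large $\kappa$. Finally, (10) gives $1/\delta\ge\Sigma/(6w)$. ∎

**Remark 2.** Theorem 2 is not restricted to the gains and periods allowed in [1, Theorem 2]. No sharper analysis of that scheme can give a subquadratic bound valid on all graphs.

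## IV. Strategy-Updating Rule with Aperiodic Communication

In this section we translate the NE to the origin.

### A. Synchronous Communications with Two Periods

A few closely spaced rounds make the slopes of the estimates approach the true velocities. During a subsequent silence, the estimates extrapolate the strategies. The same pattern is used in projective integration of stiff equations [14].

**Theorem 3.** For each graph $\mathcal G$ there is a constant $C_{\mathcal G}$ with the following property. For all $w,\theta$ with $\kappa\ge2$, there are gains and a cyclic schedule of rounds, with only two interval lengths, such that $\Gamma\le C_{\mathcal G}\kappa^{3/2}\ln\kappa$ on $\mathcal C(w,\theta)$.

*Proof:* Decreasing $w$ enlarges the class, so we may assume that $\kappa$ exceeds a constant depending on $\mathcal G$. Put $G=F/\theta$, $\mathbf G=\mathbf F/\theta$ and $\alpha=\kappa^3\theta/k$. In the time variable $\tau=\theta t/k$, (2) becomes
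$$
\theta k^{-2}x''+x'=-\mathbf G-k^{-2}U^Ty',\qquad y'=-\kappa^3M\hat e,\tag{13}
$$
where $\hat e$ is the value of $e$ at the last round. We first drop the two terms containing $k^{-2}$. For this reduced system, all constants depend only on $\mathcal G$.

Let $P=I-M/\|M\|$, so that $\|P\|<1$. Choose a positive integer $m=O(\ln\kappa)$ with $\|P\|^m\le\kappa^{-3}$. A cycle consists of $2m$ intervals of length $\delta=1/(\kappa^3\|M\|)$, followed by one interval of length $\eta=c_0\kappa^{-1/2}$, where $c_0\le1$. Subscripts now denote values at the successive rounds. Put $\Lambda=\|x_0\|+\|e_0\|$.

On the short intervals,
$$
e_{l+1}=Pe_l-U(x_{l+1}-x_l),\qquad y'_{l+1}=Py'_l+(I-P)U\frac{x_{l+1}-x_l}{\delta}.
$$
Within such an interval, $\|e\|\le\|e_l\|+\sqrt N\|x-x_l\|$. Also $\|x'\|\le\|x\|+\|e\|$ by (3). The short intervals have total length $O(\kappa^{-2})$, so Gronwall's inequality gives $x'=O(\Lambda)$ and $x=x_0+O(\kappa^{-2}\Lambda)$ on them.

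By the first recursion, $e=O(\kappa^{-3}\Lambda)$ between rounds $m$ and $2m$. Hence $y'_m=O(\Lambda)$, and $x'=-G(x_0)+O(\kappa^{-2}\Lambda)$ between these rounds. The second recursion now gives
$$
y'_{2m}=-UG(x_0)+O(\kappa^{-2}\Lambda).
$$

On the long interval, therefore, $e'=U(\mathbf G-G(x_0))+O(\kappa^{-2}\Lambda)$. Gronwall's inequality gives
$$
x-x_0=O(\eta\|x_0\|+\kappa^{-2}\Lambda),\qquad e=O(\eta^2\|x_0\|+\kappa^{-2}\Lambda).
$$
Strong monotonicity and (3) give $\|x\|'\le-\|x\|/\kappa+\|e\|$. At the end of the cycle, $V=\|x\|+\|e\|/\kappa$ thus satisfies
$$
V\le\big(\mathrm e^{-\eta/\kappa}+C\eta^3+C\kappa^{-2}\big)\|x_0\|+C\kappa^{-2}\|e_0\| .
$$
Note that $\eta^3=c_0^2\eta/\kappa$, and choose $c_0$ with $Cc_0^2\le1/4$. For large $\kappa$, the cycle contracts $V$ by the factor $1-\eta/(2\kappa)$.

Now fix everything except $k\ge1$ and return to (13). Constants may depend on $\kappa$ and $\theta$, but not on $k$ or the game. Solve the first equation of (13) for $x'$ by variation of constants. Gronwall's inequality shows that $x,y,y'=O(\|z_0\|)$ over one cycle, and that
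$$
x'=\frac k\theta\, \mathrm e^{-k^2\tau/\theta}v_0+O(\|z_0\|).
$$
Hence $v=\theta x'/k=O(\|z_0\|/k)$ at the end of the cycle.

Integrating (13) gives $x=x_0-\int\mathbf G\,d\tau+O(\|z_0\|/k)$. So $(x,e)$ differs from the reduced solution by $O(\|z_0\|/k)$. For large $k$, the cycle contracts the norm $V+\|v\|$ by $1-\eta/(3\kappa)$. It contains $N(2m+1)$ broadcasts, and Lemma 1 completes the proof. ∎

### B. Asynchronous Communications

We now show that a short burst of broadcasts can set the slope $u$ close to any combination of the velocities and the previous estimation error. By (2), this slope then acts on the agents as a force.

We describe bursts in the fast time $s=\alpha t$. A *word* is a finite broadcast pattern on a bounded interval of fast time that starts with a round. Its *length* is its number of broadcast instants.

Let $E_i$ be the projection onto the entries of $y$ stored by agent $i$, and let $D_i$ be the projection onto the $i$th block of $x$. Put $B_i=E_iU-UD_i$. Since $E_iUD_i=0$,
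$$
\sum_iB_i=0,\qquad \sum_iE_iB_i=U .
$$
If $s_i$ denotes the last broadcast instant of agent $i$, then
$$
\hat y-U\hat x=\sum_i\big(E_ie(s_i)+B_ix(s_i)\big).\tag{14}
$$

With each word we associate the linear system
$$
\frac{d\xi}{ds}=-M\sum_i\big(E_i\xi(s_i)+s_iB_iv\big),\qquad v\ \text{constant}.\tag{15}
$$
It will approximate the evolution of $\alpha e+M^{-1}Uv$. The word defines a linear map from $(\xi,v)$ to the final value of $\xi$. Concatenating words composes these maps, with the same $v$.

Let $\mathcal W_m$ be the closure of the set of maps defined by words of length at most $m$. The composition of maps in $\mathcal W_m$ and $\mathcal W_{m'}$ lies in $\mathcal W_{m+m'}$. All matrices involved are Kronecker products with $I_n$, so approximations are uniform in $n$.

Put $p=\nu+1\ge2$. A round followed by a pause of length $h$ gives $\xi\mapsto(I-hM)\xi$. By Lemma 2, every map $\xi\mapsto f(M)\xi$ lies in $\mathcal W_p$. Write $T[X]$ for the map $\xi\mapsto\xi+Xv$.

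**Lemma 3.** For every real function $f$, we have $T[f(M)U]\in\mathcal W_{16pN}$. On the unweighted complete graph, $T[f(M)U]\in\mathcal W_{32p}$.

*Proof:* If $T[X]\in\mathcal W_m$, then $T[f(M)X]\in\mathcal W_{m+2p}$. For invertible $f(M)$, this follows by conjugating with $f(M)$. The general case follows by taking limits.

Consider the word on $[0,2h)$ with a round at $0$ and a broadcast by agent $i$ alone at $h$. By (15), it gives
$$
\xi\mapsto(I-2hM)\xi+h^2M(E_iM\xi-B_iv).
$$
For small $h$, compose it with $(I-2hM)^{-1}$. We obtain the following map in $\mathcal W_{2p}$:
$$
V_i^h:\ \xi\mapsto\xi+h^2\big(M+O(h)\big)(E_iM\xi-B_iv).
$$

Multiply $\xi$ by $h^2$, apply $V_l^h$, and multiply by $h^{-2}$. As $h\to0$, this composition tends to $T[-MB_l]$, which therefore lies in $\mathcal W_{4p}$. Consequently, $T[\pm h^{-2}M^{-1}B_l]\in\mathcal W_{6p}$ for every $h>0$. Next,
$$
T[-h^{-2}M^{-1}B_l]\circ V_i^h\circ T[h^{-2}M^{-1}B_l]\longrightarrow T[ME_iB_l]\qquad(h\to0).
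$$
The limit lies in $\mathcal W_{14p}$. Hence $T[f(M)E_iB_l]\in\mathcal W_{16p}$ for all $f,i,l$. The identity $\sum_iE_iB_i=U$ proves the first claim.

On the unweighted complete graph, $UU^T=NI-M$. Apart from the factor $I_n$, each diagonal block of $(E_1-E_2)B_1$ is a coordinate vector. It is the vector of agent 2 in block 1, and the vector of agent 1 in every other block. Thus $U^T(E_1-E_2)B_1=I$, and
$$
U=(NI-M)(E_1-E_2)B_1 .
$$
So two terms suffice. ∎

Put $K=101N$ for the unweighted complete graph, and $K=17N^4$ for other graphs.

**Lemma 4.** Fix $k,\theta,\epsilon>0$ and $c_1,c_2\in\mathbb R$. For every sufficiently large $\alpha$, there is a word followed by a round, with at most $K$ broadcasts in total, that has the following property. In every game with $\theta$-Lipschitz $F$ and $F(0)=0$, and from every state $z_0=\mathrm{col}(x_0,v_0,e_0)$, the values just after the final round satisfy
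$$
\|x-x_0\|+\|v-v^+\|+\|e\|+\|u-c_1Uv^+-c_2e_0\|\le\epsilon\|z_0\|,
$$
where $v^+=v_0+k^{-1}U^Te_0$.

*Proof:* First consider any word whose duration in fast time is bounded independently of $\alpha\ge1$. By (2), (4), (14) and $\sum_iB_i=0$, Gronwall's inequality gives $z=O(\|z_0\|)$ during the word. Thus $x$ and $v+k^{-1}U^Te$ change by $O(\|z_0\|/\alpha)$, and
$$
\frac{de}{ds}=-M\sum_iE_ie(s_i)+O(\|z_0\|/\alpha).
$$
Hence both $e$ and $v-v_0$ are $O(\varrho)$, where $\varrho=\|e_0\|+\|z_0\|/\alpha$. It follows that $\alpha x(s)=\alpha x_0+sv_0+O(\varrho)$.

Put $\xi=\alpha e+M^{-1}Uv_0$. Then $d\xi/ds=u-Uv$. Substituting (14) shows that $\xi$ satisfies (15), with $v=v_0$, up to an error $O(\varrho)$. If $\mathcal T$ is the map of the word, the final value of $\xi$ is therefore
$$
\mathcal T(\xi(0),v_0)+O\big(\|e_0\|+\|z_0\|/\alpha\big).\tag{16}
$$

We concatenate three words:

1. a word with the map $\xi\mapsto\alpha^{-1/2}\xi$;
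2. a word with the map $\xi\mapsto-c_2\alpha^{-1/2}M^{-1}\xi$;
3. a word, independent of $\alpha$, whose map is within $\epsilon'$ of $T[(1-c_1)M^{-1}U]$ in norm.

By Lemma 2, for large $\alpha$ the first two words have length $\nu$ and bounded duration. The third exists by Lemma 3.

Let $e_1,v_1$ be the values after the first word. By (16),
$$
\alpha e_1=\alpha^{1/2}e_0+O(\|z_0\|).
$$
From then on, $e$ and $v-v^+$ are $O(\alpha^{-1/2}\|z_0\|)$. Apply (16) to the last two words together, starting from $\xi=\alpha e_1+M^{-1}Uv_1$. At the end,
$$
\alpha e+M^{-1}Uv_1=-c_2M^{-1}e_0+(1-c_1)M^{-1}Uv^++\mathcal E,
$$
where $\|\mathcal E\|\le(C\epsilon'+C_{\epsilon'}\alpha^{-1/2})\|z_0\|$ and $C$ is independent of $\epsilon'$ and $\alpha$. The final round sets $u=-\alpha Me$. Choosing $\epsilon'$ small and then $\alpha$ large proves the estimate.

There are at most $2\nu+16pN+1\le17N^3$ instants, since $p\le N^2$. On the unweighted complete graph, $\nu\le2$, so there are at most $4+96+1=101$ instants. Each instant costs at most $N$ broadcasts. ∎

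**Definition 2.** A *momentum program* of length $m$ is a list of real pairs $(\beta_l,\gamma_l)$ with $\beta_1=0$ and all $\gamma_l\ne0$. It maps $q_0$ to $q_m$ by
$$
r_l=\beta_lr_{l-1}+F(q_{l-1}),\qquad q_l=q_{l-1}-\gamma_lr_l,\qquad l=1,\dots,m.\tag{17}
$$

**Theorem 4.** Let $\mathcal D$ be a class of games in which $F$ is $\theta$-Lipschitz, each $J_i$ is $w$-strongly convex in $x_i$, and an NE $x^*$ exists. Suppose that a momentum program of length $m$ satisfies
$$
\|q_m-x^*\|\le\rho\|q_0-x^*\|
$$
for some $\rho\in(0,1)$, all $q_0$ and all games in $\mathcal D$. Then for every $k>0$ there is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, one cyclic schedule makes (1) converge globally and exponentially in all games of $\mathcal D$, with
$$
\Gamma\le\frac{3mK}{\ln(1/\rho)} .
$$

*Proof:* Define an *ideal step* with parameters $(c_1,c_2,h)$ as follows. The state $(x,v,e)$ jumps to $(x,v^+,0)$, where $v^+=v+k^{-1}U^Te$. It then follows (2) for $h$ seconds with the constant slope $u=c_1Uv^++c_2e$, where $e$ is the error before the jump. We build a contracting cycle from ideal steps and then implement it by Lemma 4.

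*Step 1: effect of an ideal step.* Suppose that $u=U\sigma$ for some $\sigma\in\mathbb R^{Nn}$. During the step,
$$
y(t)=U(x+t\sigma),\qquad \ddot x(t)+k\dot x(t)=-\mathbf F(t)-b\sigma,
$$
where $x$ without an argument is the initial value. The final error is $U\bar e$, with $\bar e=x+h\sigma-x(h)$. So if the first step has $c_2=0$, every step has a slope of the form $U\sigma$.

Let $g_0(t)=(1-\mathrm e^{-kt})/k$, $g_1=g_0(h)$ and $g_2=\int_0^hg_0\,dt$. Then $g_1\le h$, and $g_2\sim h^2/2$ as $h\to0$. Variation of constants and (4) give
$$
\begin{aligned}
x(h)&=x+g_1v^+-bg_2\sigma-\int_0^hg_0(h-t)\mathbf F(t)\,dt,\\
v^+_{\rm next}&=v^+-(k+b)\big(x(h)-x\big)-\int_0^h\mathbf F(t)\,dt .
\end{aligned}\tag{18}
$$
For small $h$ and $0\le t\le h$, the same formula and (3) give
$$
\begin{aligned}
\|\mathbf F(t)-F(x)\|&\le C\big(\|x(t)-x\|+h\|\sigma\|\big),\\
\|x(t)-x\|&\le C\big(h\|v^+\|+h^2\|\sigma\|+h^2\|x\|\big).
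\end{aligned}\tag{19}
$$
Here and in Step 2, the constants are independent of $h$ and of the game.

*Step 2: running the program.* After each step we define a *register* $r$ as a specified scalar multiple of $\bar e$. By choosing $c_1$ and $c_2$, we can make the next $\sigma$ any linear combination of $v^+$ and $r$. Put $\Lambda=\|x\|+\|v^+\|+\|r\|$, with $r=0$ at the first step. We use two kinds of steps.

A *query* with coefficient $\beta$ uses
$$
\sigma=\frac{g_1v^++\beta g_2r}{h+bg_2}=O(\Lambda).
$$
This choice cancels the velocity in $\bar e$. Indeed, by (18) and (19),
$$
\bar e=\beta g_2r+\int_0^hg_0(h-t)\mathbf F(t)\,dt=g_2\big(\beta r+F(x)+O(h\Lambda)\big).
$$
We take $\bar e/g_2$ as the new register. The vectors $x$ and $v^+$ change by $O(h\Lambda)$.

A *move* with coefficient $\gamma\ne0$ uses
$$
\sigma=\frac{\gamma r}{bg_2}=O(\Lambda/h^2).
$$
By (19), $\mathbf F(t)=O(\Lambda/h)$. By (18),
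$$
x(h)=x-\gamma r+O(h\Lambda),\qquad v^+_{\rm next}=O(\Lambda),\qquad \bar e=h\sigma+O(\Lambda).
$$
We take $bg_2\bar e/(\gamma h)=r+O(h\Lambda)$ as the new register.

A query followed by a move thus performs one step of (17) on $(x,r)$, with error $O(h\Lambda)$. It multiplies $\Lambda$ by at most a constant. Since $\beta_1=0$, the first query has $c_2=0$, so the initial error $e$ may be arbitrary.

Fix an integer $R$, and run the program $R$ times. As (17) is Lipschitz, the total error is $O(h\|z_0\|)$, with a constant depending on $R$. Fix $h$ so small that the resulting strategy profile $q$ satisfies
$$
\|q\|\le2\rho^R\|z_0\| .
$$
At this point $v^+=O(\|z_0\|)$, but it need not be small.

*Step 3: removing the velocity.* Add one ideal step with $c_1=c_2=0$ and a long duration $T_0$. The estimates stay at $q$, and
$$
\ddot x_j+k\dot x_j+F_j(x_j,q_{-j})=0 .
$$
Let $\bar x_j$ minimize $J_j(\cdot,q_{-j})$. Strong convexity gives $\|\bar x-q\|\le\|F(q)\|/w\le\kappa\|q\|$. With $\tilde x_j=x_j-\bar x_j$, put
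$$
V_j=\tfrac12\|v_j\|^2+\tfrac12\|k\tilde x_j+v_j\|^2+2\big(J_j(x_j,q_{-j})-J_j(\bar x_j,q_{-j})\big).
$$
Then
$$
\dot V_j=-k\|v_j\|^2-k\tilde x_j^TF_j(x_j,q_{-j})\le-k\|v_j\|^2-kw\|\tilde x_j\|^2 .
$$
The function $V_j$ is comparable to $\|\tilde x_j\|^2+\|v_j\|^2$, with constants depending only on $k$ and $\theta$. So the state converges exponentially, uniformly over $\mathcal D$, to $\mathrm{col}(\bar x,0,U(q-\bar x))$. This limit has norm at most $3\sqrt N\kappa\|q\|$. Fix $T_0$ so that the final state has norm at most $7\sqrt N\kappa\rho^R\|z_0\|$.

*Step 4: implementation.* The ideal cycle has $2mR+1$ steps, and none of them depends on $\alpha$. Each step fixes the origin and is Lipschitz uniformly over $\mathcal D$.

Replace each step by the burst of Lemma 4, followed by a silence of the step's duration. The flow during a silence is Lipschitz in the initial state and the slope. So the actual step differs from the ideal one by at most $C\epsilon\|z\|$, with $C$ independent of $\epsilon$ and $\alpha$.

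For small $\epsilon$ and all sufficiently large $\alpha$, the actual cycle therefore multiplies $\|z\|$ by at most $8\sqrt N\kappa\rho^R$. If $R$ was chosen large enough, Lemma 1 gives
$$
\Gamma\le\frac{(2mR+1)K}{R\ln(1/\rho)-\ln(8\sqrt N\kappa)}\le\frac{3mK}{\ln(1/\rho)} .\qquad∎
$$

**Corollary 1.** For every $k>0$ and every sufficiently large $\alpha$, there is a cyclic schedule, depending only on $\mathcal G,w,\theta,k,\alpha$, under which (1) converges globally and exponentially in all games of $\mathcal C(w,\theta)$, and
$$
\lfloor N/2\rfloor(\kappa-1)\le\Gamma\le24K\kappa .
$$
Hence the optimal broadcast complexity of (1) is $\Theta(\kappa)$ on each fixed graph, and $\Theta(N\kappa)$ on unweighted complete graphs.

*Proof:* Let $\gamma=1/(2\theta)$. The program $(0,\gamma),(-1,\gamma)$ gives $q_1=q_0-\gamma F(q_0)$ and $q_2=q_0-\gamma F(q_1)$. This is the extragradient step, and we recall its standard estimate:
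$$
\begin{aligned}
\|q_2\|^2&=\|q_0\|^2-2\gamma q_1^TF(q_1)-\|q_0-q_1\|^2+\|q_2-q_1\|^2\\
&\le\|q_0\|^2-\kappa^{-1}\|q_1\|^2-\tfrac34\|q_0-q_1\|^2\\
&\le\Big(1-\frac1{\kappa+4/3}\Big)\|q_0\|^2 .
\end{aligned}
$$
The last step is the Cauchy–Schwarz inequality. Apply Theorem 4 with $m=2$ and $\rho=\mathrm e^{-1/(4\kappa)}$. The lower bound is Theorem 1. ∎

**Remark 3.** On a fixed graph, no event-triggered scheme for (1) improves on the worst-case complexity of this preset schedule by more than a factor independent of $\kappa$. On the unweighted complete graph, periodic communication with the same gains is worse by a factor $\Omega(\kappa)$. Since the schedule is cyclic, it has a positive minimum inter-event time.

**Remark 4.** Theorem 4 identifies a limit of performance and is not a practical design. It needs a common clock and exact knowledge of the graph. During a move, the estimates and velocities can be of order $1/h$. We give no estimate of $\alpha_0$ or of the tolerance to noise and timing errors. Definition 1 does not charge for these effects.

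## V. Examples

We compare the schedules with continuous communication, that is, with (1) when $\hat{\boldsymbol x}^i=\boldsymbol x^i$. The graph is arbitrary and $n=1$.

Let $F(x)=Ax$. A solution proportional to $\mathrm e^{st}$, with $\operatorname{Re}s\ge0$, has $y=Q(s)x$, where $Q(s)=(I+sM^{-1}/\alpha)^{-1}U$. Then $\mathbf F=A(s)x$, where $\|A(s)-A\|\le\theta\|Q(s)-U\|$ by (3). A nonzero solution of this form exists if
$$
\det\big[(s^2+ks)I+k^{-1}sU^TQ(s)+A(s)\big]=0 .\tag{20}
$$

**Example 1.** Let
$$
J_1=\tfrac w2x_1^2-\omega x_1x_2,\qquad J_2=\tfrac w2x_2^2+\omega x_1x_2,
$$
and $J_j=\frac w2x_j^2$ for $j\ge3$. Suppose that $\omega^2>(k+b)^2w$. As $\alpha\to\infty$, the determinant in (20) converges locally uniformly to $\det[(s^2+(k+b)s)I+A]$. Its factor $s^2+(k+b)s+w+\mathrm i\omega$ has a root with positive real part. This is the known instability of weakly damped second-order dynamics [15].

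By Hurwitz's theorem, continuous communication is unstable for all large $\alpha$. For the same gains, the schedule of Corollary 1 gives global exponential convergence.

**Example 2.** Let
$$
J_1=\tfrac12x_1^2-2x_1x_2,\qquad J_2=\tfrac12x_2^2-2x_1x_2,
$$
and $J_j=\frac12x_j^2$ for $j\ge3$. The origin is the unique NE. The matrix $A$ is symmetric, with simple eigenvalues $-1$ and $3$ and all other eigenvalues equal to $1$.

The determinant in (20) equals $-3$ at $s=0$ and is positive for large real $s$. Thus continuous communication is unstable for all $k,\alpha>0$ on every graph.

On the other hand, the program $(0,\frac13),(0,-\frac13)$ pairs a positive and a negative step, as in [12]. It gives $q_2=(I-A^2/9)q_0$, so $\rho=8/9$. By Theorem 4, for every $k$ and all large $\alpha$, a cyclic schedule makes (1) converge globally to the NE.

## VI. Conclusions

For Lipschitz, strongly monotone games on a fixed connected undirected graph, the optimal broadcast complexity of the rule of [1] is linear in the condition number. It is attained without state-dependent triggering, for any damping gain and a sufficiently large consensus gain. On the unweighted complete graph, the optimum is $\Theta(N\kappa)$, while periodic communication needs $\Omega(N\kappa^2)$.

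Three questions remain open. We have not proved the periodic lower bound on other graphs. We do not know the optimal dependence on $N$ for general graphs. It is also open whether the exponent $3/2$ of Theorem 3 can be improved without large transients.
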